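# Online Conversion among Any Number of Assets: The Loss per Run and Its Consistency-Robustness Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a trader who converts wealth freely among $d$ assets whose prices lie in $[L,U]$. The benchmark is the offline optimum. The competitive ratio grows exponentially in the number of runs, that is, stretches during which one asset performs best. For every $d$ and every $\theta=U/L$, we determine the base of this exponential up to an additive error below $1/(2d)$. As $\theta\to\infty$, it is asymptotic to $c_d\ln\theta$, where $c_d=\sqrt{d-1}/\arctan(1/\sqrt{d-1})$. The same constant is optimal against offline traders with a limited number of switches, on arbitrary sequences in $[L,U]^d$ of any length. When each run comes with an untrusted prediction of its final prices, we find the asymptotically Pareto-optimal consistency-robustness trade-off in closed form for every $d$.

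## 1 Introduction

In online conversion, a trader exchanges assets at rates that are revealed one at a time. The best understood case is one-way trading, in which one asset is gradually sold for another. El-Yaniv et al. [2, 3] found its optimal competitive ratio. Sun et al. [1] added a prediction of the highest rate and determined the optimal trade-off between *consistency* and *robustness*, the ratios under correct and arbitrary predictions [12, 13].

Most traders, however, reinvest their proceeds and can choose among several assets. For two assets and $K$ monotone runs, El-Yaniv et al. [2] placed the optimal ratio between $\alpha^{K/2}$ and $\alpha^K$, where $\alpha$ is the one-way ratio. Dannoura and Sakurai [4] narrowed this gap. Fung [5] solved a deterministic two-asset problem in which every transaction moves all the wealth, and later considered randomization and advice [6]. Trading several stocks is listed as an open direction in [5].

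Online learning does treat many assets. The guarantees for switching and dynamic portfolios [7, 8, 10] need no price bounds, but they deteriorate with the number of time steps. Koolen and de Rooij [9] obtain bounds in terms of price movements instead, for two assets. We know of no sharp result for three or more assets with bounded prices. This leads to the question: *What is the cost of trading online among $d$ assets, and how much of it can untrusted predictions remove?*

**Contributions.** Let $\rho>1$ solve

$$
\ln\theta=\ln\rho+\sqrt{\frac{(\rho-1)(\rho+d-1)}{d-1}}\;\arctan\sqrt{\frac{\rho-1}{(d-1)(\rho+d-1)}}. \tag{1}
$$

We prove three results.

1. An algorithm that does not know the number $K$ of runs has competitive ratio $\sqrt2\,\rho^{K+1}$. No algorithm can lower the base by $1/(2d)$ (Theorems 3.5 and 4.1). For example, when $d=\theta=10$, the optimal loss per run lies between $5.84$ and $5.87$.
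2. On every instance and for every $K$, a simple algorithm is within a factor $\sqrt2(1+c_d\ln\theta)^{K+1}$ of the best strategy with $K$ switches. The constant $c_d$ is optimal (Theorems 3.6 and 4.1).
3. With one prediction per run, we determine the Pareto frontier as $\theta\to\infty$, for every $d$ (Theorems 3.7 and 4.2).

The main difficulty arises when $d\ge3$. The state of the trader is then multidimensional, and a threshold function of one variable no longer describes it. We solve a differential equation on states in which all assets but one are alike, and extend the solution to a function satisfying the required inequalities everywhere. The lower bound uses instances that stay close to these special states.

## 2 Problem statement and a unified algorithm

**The multi-asset conversion problem.** There are $d\ge2$ assets, with prices $p_0,\dots,p_N\in[L,U]^d$. Write
$$n=d-1,\qquad \theta=U/L>1,\qquad S=\ln\theta .$$
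The trader starts with wealth $W_0=1$. After seeing $p_t$, it chooses holdings $z_t\ge0$ with $p_t\cdot z_t\le W_t$, and then $W_{t+1}=p_{t+1}\cdot z_t$. Its return is $\mathrm{ALG}=W_N$. The offline optimum is $\mathrm{OPT}=\mathrm{OPT}_N$, where
$$\mathrm{OPT}_t=\prod_{s=1}^t\max_i\frac{p_{s,i}}{p_{s-1,i}}.$$

Cash, if available, is one of the $d$ assets. Only exchange rates affect $\mathrm{OPT}/\mathrm{ALG}$, so $d=2$ is classical two-way trading with a rate in $[1/\theta,\theta]$. We delete steps that change no exchange rate. Randomization does not help, because the expected holdings of a randomized algorithm define a deterministic one with the same expected return.

**Runs.** The *winners* of step $t$ are the maximizers of $p_{t,i}/p_{t-1,i}$. Starting from step 1, divide the steps greedily into maximal blocks with a common winner. These blocks are the *runs*. Let $K_t$ be the number of runs begun by step $t$, with $K_0=0$. Let $J_t$ be the set of assets that have won every step of the current run. We write $R_K$ for the optimal competitive ratio on instances with at most $K$ runs.

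**Predictions.** In the learning-augmented problem, the trader receives a vector $\hat p$ on seeing the first step of each run. The prediction is *correct* if the last price vector of the run is proportional to $\hat p$. This extends the prediction of the maximum price in [1].

**Definition 2.1.** For $\eta,\gamma\ge1$, an algorithm is *$\eta$-consistent and $\gamma$-robust per run* if there is a constant $C$ such that
$$\mathrm{OPT}/\mathrm{ALG}\le C\,\eta^{K_c}\gamma^{K_w}$$
on every instance with $K_c$ correct and $K_w$ wrong predictions.

**Reserve-based algorithms.** As in the threat-based approach of [3], our algorithms insure against what the offline trader might do next. A state $x\in\mathbb R^d$ records that, for each $i$, the algorithm is insured against an offline trader who owns $e^{-x_i}$ units of asset $i$. A *reserve function* $u:D\to\mathbb R^d_{\ge0}$ specifies the holdings needed for this:
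$$Z_i(x)=e^{-x_i}u_i(x).$$
At prices $p$, we call $w_i=p_ie^{-x_i}$ the *weight* of asset $i$.

> **Algorithm 1** (parameter $r>1$, reserve function $u$ on $D$).
> Let $J_0$ consist of one most expensive asset at time 0. For $t=0,1,\dots$:
> 1. Set $B_t=\mathrm{OPT}_t/(d\,r^{K_t})$.
> 2. Choose $x_t\in D$ minimizing $p_t\cdot Z(x)$ subject to $p_{t,i}e^{-x_i}\ge B_t$ for all $i\in J_t$.
> 3. Hold $Z(x_t)$, and invest any surplus arbitrarily.

## 3 Robustness and consistency

### 3.1 Warmup

A simple family of instances shows how a third asset changes the problem.

**Proposition 3.1.** *If $d\ge3$, a deterministic algorithm that always holds a single asset can be forced to lose a factor $\theta$ in every run. For every $d$, any algorithm has consistency $\eta\ge n\theta/(\theta+n-1)$.*

*Proof.* Let one asset $i$ have price $U$ and the others price $L$. In each step, pass the high price to some $j\ne i$. Every step is a run in which OPT gains a factor $\theta$. For the first claim, choose a $j$ that the algorithm does not hold. For the second, the algorithm's gain averaged over $j\neq i$ is at most $(\theta+n-1)/n$, and every prediction can be made correct. ∎

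Thus, for large $\theta$, the relevant range of consistency is $\eta>d-1$. A prediction says where a run ends, but not which asset wins next.

### 3.2 Design of the reserve function

Fix $r>1$ and put
$$b=r-1,\qquad \omega=\sqrt{\frac{n}{b(b+d)}},\qquad A=A(r)=\frac1\omega\arctan\frac{b\omega}{n}.$$
Equation (1) then reads $\theta=\rho e^{A(\rho)}$.

Let $\tau=b\omega/n$, so that $\tau^2=b/(n(b+d))<1/n$ and $A=\frac bn\cdot\frac{\arctan\tau}{\tau}$. Differentiation shows that $nA'(r)$ is a convex combination of $\frac{\arctan\tau}\tau$ and $\frac1{1+\tau^2}$, with weight $\frac{d}{2(b+d)}$ on the latter. Consequently,

$$
\omega A<\frac\pi4,\qquad A'(r)\ge\frac1d,\qquad \frac b{c_d}\le A\le\frac bn,\qquad \lim_{r\to\infty}\frac{A(r)}r=\frac1{c_d}. \tag{2}
$$

In particular, $\rho$ is well defined, and $\rho\sim c_d\ln\theta$ as $\theta\to\infty$.

Define
$$f(a)=\cos\omega a-\frac{n\sin\omega a}{b\omega},\qquad g(a)=\cos\omega a+\frac{\sin\omega a}{b\omega}.$$
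These functions solve

$$
rf'+ng'=-ng,\qquad f'+(b+n)g'=f,\qquad f(0)=g(0)=1. \tag{3}
$$

On $[0,A]$, the function $g$ increases and $f$ decreases to $f(A)=0$. At the state $(a,0,\dots,0)$, the reserves will be $(f(a),g(a),\dots,g(a))$.

To extend this to other states, let
$$
h(\delta)=\begin{cases}\dfrac{d\sin\omega\delta}{b\omega}&0\le\delta<\frac{\pi}{2\omega},\\[2mm] \dfrac db\,\delta&\delta<0,\end{cases}
\qquad H(\delta)=\int_0^\delta h,\qquad \chi(\delta)=\frac db\,\delta-h(\delta).
$$
The function $h$ is increasing, concave and $C^2$, and it equals $g-f$ for $\delta\ge0$. Both $H$ and $\chi$ are convex and nonnegative.

For a state whose largest coordinate is $x_1$, set
$$\delta_k=x_k-\frac1n\sum_{l\ge2}x_l,\qquad a=\delta_1,\qquad E=\frac1{b+d}\sum_{k\ge2}(H+\chi)(\delta_k),$$
and, when $a<\pi/(2\omega)$, define

$$
u_k(x)=g(a)-h(\delta_k)-E\qquad(k=1,\dots,d). \tag{4}
$$

Other states are handled by permuting indices. The choice among tied largest coordinates does not affect (4). So $u$ is continuous, and it is unchanged when a constant is added to all coordinates.

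The smallest reserve is $f(a)-E$, and it is attained exactly at the largest coordinates of $x$. We take $D$ to be the set on which $u\ge0$:
$$D=\{x:\ a\le A,\ E\le f(a)\}.$$
It is compact modulo common translations.

The function $u$ is $C^1$ on each *chamber* $\{x_i=\max_k x_k\}$. At ties, statements about derivatives hold in every chamber containing the point. The *spread* of a vector is its largest minus its smallest coordinate. A bound on the spread is preserved under coordinatewise minima. Finally, let
$$V_i=ru_i+\sum_{k\ne i}u_k .$$

**Lemma 3.2.** *Let $x\in D$ have largest coordinate $x_1$, and let $i\ne j$. Then:*

*(a) $\partial_ju_i>0$.*

*(b) $\partial_jV_i\ge u_j$. Moreover, there is $\sigma=\sigma(x)\ge0$ with $\partial_kV_1=u_k+\sigma$ for all $k\ge2$.*

*(c) $\sum_ku_k\le d$ and $\sum_{k\ne i}u_k\le ng(a)$.*

*In addition:*

*(d) If $0<s\le A$, every vector of spread at most $s$ lies in $D$ and has all reserves at least $f(s)$. The inequality is strict if the spread is less than $s$.*

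The proof is in Appendix A.1. Parts (a) and (b) imply that a weight which has fallen a factor $r$ behind another can be raised at no cost.

**Lemma 3.3.** *Fix positive prices $p$.*

*(a) If $x\in D$ and $w_j$ is a smallest weight, then for each $i\neq j$,*
$$\partial_j(p\cdot Z)=\sum_kw_k\partial_ju_k-w_ju_j\ \ge\ (w_i-rw_j)\,\partial_ju_i.$$

*(b) Let $x(s)=\min(x,\ln p+s\mathbf 1)$, coordinatewise. Suppose that $x(s)\in D$ for all $s\ge s_0$ and that some weight at $x$ is at least $re^{-s_0}$. Then $p\cdot Z(x(s_0))\le p\cdot Z(x)$.*

*Proof.* The derivative in (a) equals
$$w_j(\partial_jV_i-u_j)+(w_i-rw_j)\partial_ju_i+\sum_{k\ne i,j}(w_k-w_j)\partial_ju_k,$$
and Lemma 3.2 applies.

In (b), the path consists of finitely many linear pieces, each within a chamber. The coordinates that move at $s$ have weight $e^{-s}$, which is smallest, and another weight is at least $re^{-s}$. By (a), the cost is nondecreasing in $s$. For large $s$ we have $x(s)=x$. ∎

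The next lemma is the core of the analysis. The cheapest portfolio that keeps pace with the current winners is automatically insured against every change of winner.

**Lemma 3.4.** *Suppose $\max_kp_k\le re^A\min_kp_k$.*

*(a) For $B>0$ and $J\neq\emptyset$, the cost $p\cdot Z(x)$ has a minimum over $\{x\in D:\ w_i\ge B\text{ for }i\in J\}$. Every minimizer satisfies $w_j\ge B/r$ for all $j$.*

*(b) Every $x\in D$ satisfies $p\cdot Z(x)\ge \dfrac{d}{\sqrt2\,r}\max_iw_i$.*

In the interior of $D$, the bound in (a) follows from Lemma 3.3. The difficult case is on the boundary, where the trader has already sold all of the winning asset. Appendix A.2 gives the proof.

### 3.3 Trading without predictions

**Theorem 3.5.** *Algorithm 1, with $r=\rho$ and reserve function (4), satisfies $\mathrm{OPT}/\mathrm{ALG}\le\sqrt2\,\rho^{K+1}$ on every instance with $K$ runs.*

*Proof.* At time 0, the constant state with $e^{-x_k}=1/(d\max_ip_{0,i})$ is feasible and costs at most 1.

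By Lemma 3.4(a), all weights of $x_{t-1}$ at prices $p_{t-1}$ are at least $B_{t-1}/\rho$. Those in $J_{t-1}$ are at least $B_{t-1}$. Step $t$ multiplies the weight of each winner by $\mathrm{OPT}_t/\mathrm{OPT}_{t-1}$. Hence $x_{t-1}$ is feasible at time $t$, whether or not a new run begins. It follows that
$$p_t\cdot Z(x_t)\le p_t\cdot Z(x_{t-1})\le W_t,$$
so the algorithm can afford its holdings. Lemma 3.4(b) gives $W_N\ge dB_N/(\sqrt2\rho)$, which is the claim. ∎

Noisy prices can produce many short runs. It is then more useful to compare with $\mathrm{OPT}^{(K)}$, the best return of a trader who holds one asset at a time and switches at most $K$ times.

**Theorem 3.6.** *There is an algorithm, using $O(d)$ arithmetic operations and elementary function evaluations per step, such that on every instance and for every $K\ge0$,*
$$\mathrm{OPT}^{(K)}/\mathrm{ALG}\le\sqrt2\,(1+c_d\ln\theta)^{K+1}.$$

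*Proof.* Take $r=1+c_dS$, so that $A\ge S$ by (2). Hold $Z(x_t)$, where $x_0=\ln(d\,p_0)$ and
$$x_t=\min\big(x_{t-1},\ \ln(rp_t/M_t)\big),\qquad M_t=\max_ip_{t,i}e^{-x_{t-1,i}}.$$
This is the work-function update for a uniform metrical task system [11] with switching cost $\ln r$.

Every $x_t$ has spread at most $S$, and so lies in $D$. The initial cost is at most 1 by Lemma 3.2(c). Each update is affordable by Lemma 3.3(b).

After each update, all weights are at least $M_t/r$. By induction, if an offline trader has wealth $C$ after $j$ switches, then the asset it holds has weight at least $C/(dr^j)$. Lemma 3.4(b) completes the proof. ∎

### 3.4 Trading with predictions

If $A(r)>S$, all reserves at states $\ln p_t$ are at least $f(S)>0$. The trader then has a spare holding of the winning asset. When the predicted prices appear, it distributes this holding among the other assets.

**Theorem 3.7.** *For every $r$ with $A(r)>S$, there is an algorithm that is $\eta$-consistent and $\gamma$-robust per run, where*

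$$
\gamma=b+\frac d{f(S)},\qquad \eta=\frac\gamma r\cdot\frac{n\,g(S)}{f(S)}. \tag{5}
$$

The algorithm and proof are in Appendix A.3.

The parameter $r$ plays the role of the robustness parameter in [1]. Under Definition 2.1 it need not be selected in advance. Dividing the initial wealth among all admissible rational values of $r$ gives all their guarantees at once, and changes only the constants $C$.

## 4 Pareto-optimal consistency-robustness trade-off

We now turn to lower bounds. They hold for all online algorithms, including randomized ones.

**Theorem 4.1.** *For every $d\ge2$ and $\theta>1$,*
$$\rho-\frac{\rho-1}{2d(\rho+d)}\ \le\ \liminf_{K\to\infty}R_K^{1/K}\ \le\ \limsup_{K\to\infty}R_K^{1/K}\ \le\ \rho.$$
*For $d=2$, both limits equal $\rho$.*

The gap is less than $1/(2d)$. It is also at most a fraction $1/(2d(d+1))$ of $\rho-1$, so the theorem remains informative when $\theta$ is close to 1. On an instance with $K$ runs we have $\mathrm{OPT}^{(K-1)}=\mathrm{OPT}$. Since $\rho\sim c_d\ln\theta$, the constant $c_d$ in Theorem 3.6 cannot be reduced.

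**Theorem 4.2.** *Fix $d\ge2$ and $\eta>d-1$. Let $\gamma^*(\eta)$ be the infimum of the robustness per run of $\eta$-consistent algorithms. Then*

$$
\lim_{\theta\to\infty}\frac{\gamma^*(\eta)}{\ln\theta}=c_d(\eta):=\frac{\sqrt{d-1}}{\arctan\frac1{\sqrt{d-1}}-\arctan\frac{\sqrt{d-1}}{\eta}}. \tag{6}
$$

*The algorithms of Theorem 3.7 attain this limit.*

Both theorems follow from one construction. As in [1], robustness constrains the trader throughout a rise in price, and consistency constrains it at the top. Here the end of each rise must also start the next hard run. Define
$$X(s)=\frac{(rs+n)^2}{b(b+d)},\qquad I_r(s_0)=\int_{s_0}^1\frac{r\,\mathrm ds}{n+X(s)},\qquad \zeta(r)=\frac{(n-1)b}{2dn^2r}.$$
The proof below shows that $I_r(0)=A(r)$.

**Proposition 4.3.** *Let $r>1$ and $1\le\eta_0\le r$. Suppose that $s_0:=n/\eta_0-n/r<1$ and*
$$S\ge\ln r+I_r(s_0)+\zeta(r).$$
*For every $\beta\in(0,1)$ there is $C>0$ with the following property. For every algorithm and every $K\geq 1$, some instance with $K$ or $K+1$ runs has*
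$$\mathrm{OPT}/\mathrm{ALG}\ge C\beta^K\eta_0^{K_c}r^{K_w}.$$

**Proof of Proposition 4.3.** Normalize $L=1$. Put $\bar a=I_r(s_0)+\zeta(r)$, and choose a small $\varepsilon>0$ such that $\bar a/\varepsilon$ is an integer. Implicit constants are independent of $\varepsilon$ and $K$.

*Step 1: a perturbation of (3).* Set
$$\lambda=\frac{r^2-1}{r^2-e^{-\varepsilon}},\qquad y(a)=r-b\lambda^{a/\varepsilon},\qquad Y(a)=r+(n-1)y(a).$$
Since $1/\lambda\le\exp(\varepsilon/(r^2-1))$, we have $1\le y<r$ and $y-1\le a/(r+1)$ for $a\ge0$. Let $\varphi,\psi$ solve

$$
r\varphi'+n\psi'=-n\psi,\qquad \varphi'+Y\psi'=\varphi,\qquad\varphi(0)=\psi(0)=1. \tag{7}
$$

Then $(rY-n)\psi'=r\varphi+n\psi$, so $\psi\ge1$ for as long as $\varphi\ge0$. The ratio $s=\varphi/\psi$ satisfies
$$-rs'=n+\frac{X(s)}{1+\kappa},\qquad\text{where }\kappa=\frac{r(n-1)(y-1)}{b(b+d)}.$$
If $y$ is replaced by 1, system (7) becomes (3) and $\kappa=0$. This proves $I_r(0)=A(r)$.

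For $0\le s\le1$ we have $X/(n+X)\le(r+n)/(rd)$. By convexity of $v\mapsto 1/(1+v)$,
$$
\frac{\mathrm d}{\mathrm da}I_r(s(a))=\frac{n+X/(1+\kappa)}{n+X}\ge\frac1{1+\kappa X/(n+X)}\ge\frac1{1+ca},\qquad c=\frac{n-1}{d(r^2-1)}.
$$
Write $I=I_r(s_0)$. By (2), $I\le b/n$, and so $cI\le1/(r+1)$. Hence $s$ reaches $s_0$ at a point
$$a^*\le\frac{e^{cI}-1}c\le I+\frac{cI^2}{2(1-cI)}\le I+\zeta(r)=\bar a,$$
where the first fraction is read as $I$ if $c=0$.

Let $a^\circ\le\bar a$ be the first multiple of $\varepsilon$ that is at least $a^*$. For small $\varepsilon$, we have $\psi(a^\circ)>0$ and $s(a^\circ)\le s_0$. Also, the functions
$$F=r\varphi+n\psi,\qquad G=\varphi+Y\psi$$
are bounded above and below by positive constants on $[0,a^\circ]$.

*Step 2: the instances.* For $a\in\{0,\varepsilon,\dots,a^\circ\}$ and $i\neq k$, define two kinds of price vector:

- $P^i(a)$ has $re^a$ in coordinate $i$ and $1$ elsewhere.
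- $Q^{ik}(a)$ has $r$ in coordinate $i$, $e^a$ in coordinate $k$, and $y(a)$ elsewhere.

All of them lie in $[1,\theta]^d$. Assign the value $v=F(a)$ to $P^i(a)$ and $v=G(a)$ to $Q^{ik}(a)$. This is consistent with $Q^{ik}(0)=P^i(0)$, because $F(0)=G(0)$.

The adversary starts at $P^1(0)$ and uses the following moves.

| Current prices | Continuation | Switches | Charge for a switch |
|---|---|---|---|
| $Q^{ik}(a)$, $a>0$ | $Q^{ik}(a-\varepsilon)$ | $P^k(a)$ | $r$ |
| $P^i(a)$, $a<a^\circ$ | $P^i(a+\varepsilon)$ | $Q^{ji}(a)$, $j\ne i$ | $r$ |
| $P^i(a^\circ)$ | none | $Q^{ji}(a^\circ)$, $j\ne i$ | $\eta_0$ |

In a continuation, $i$ is the unique winner. In a switch, another asset is the unique winner, and its price is multiplied by $r$. Each run has $O(1/\varepsilon)$ steps. A run won by $i$ receives the prediction $P^i(a^\circ)$. So a switch is charged $\eta_0$ when it ends a correctly predicted run, and $r$ otherwise.

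Let $B$ be the current offline optimum divided by the product of all charges so far.

*Step 3: a potential.* We claim that, whatever the algorithm holds, some move multiplies $W/(Bv)$ by at most $1+O(\varepsilon^2)$. For a successor $q$ of the current prices $p$, let $\tilde v_q$ be its value times the factor by which the move multiplies $B$. It suffices to find coefficients $\mu_q\ge0$ with

$$
\sum_q\mu_q\,q\le p,\qquad\sum_q\mu_q\tilde v_q\ge(1-O(\varepsilon^2))\,v. \tag{8}
$$

Indeed, for any holdings $z\ge0$, (8) gives $\min_q q\cdot z/\tilde v_q\le(1+O(\varepsilon^2))\,p\cdot z/v$.

Let $z^k$ be the vector with $e^{-a}\varphi(a)$ in coordinate $k$ and $\psi(a)$ elsewhere.

In the first row, the definitions of $\lambda$ and $y$ give
$$Q^{ik}(a)=\lambda Q^{ik}(a-\varepsilon)+r(1-\lambda)P^k(a).$$
We have $v=p\cdot z^k$, and the switch has $\tilde v_q=q\cdot z^k$. For the continuation, (7) gives
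$$\tilde v_q-q\cdot z^k=-\varepsilon(\varphi'+Y\psi'-\varphi)+O(\varepsilon^2)=O(\varepsilon^2).$$
This proves (8).

In the second row, the vector $Y^{-1}\sum_{j\ne i}Q^{ji}(a)$ has $ne^a/Y<re^a$ in coordinate $i$ and $1$ elsewhere. So $P^i(a)$ is a convex combination of this vector and $P^i(a+\varepsilon)$. We have $v=p\cdot z^i$, and each switch has $\tilde v_q=q\cdot z^i$. The continuation has $\tilde v_q=e^\varepsilon F(a+\varepsilon)$, so
$$\tilde v_q-q\cdot z^i=\varepsilon(r\varphi'+n\psi'+n\psi)+O(\varepsilon^2)=O(\varepsilon^2).$$
Again (8) follows.

In the third row, take $\mu_q=1/Y$ for each switch. The first inequality in (8) was just checked. The second follows from
$$\frac nY\cdot\frac r{\eta_0}G-F=r\psi\Big[s_0-s\Big(1-\frac n{\eta_0Y}\Big)\Big]\ge0,$$
where we use $s\le s_0$, $s_0\ge0$ and $\eta_0Y\ge n$.

*Step 4: conclusion.* Follow these moves until $K$ switches have occurred. The instance has $K$ or $K+1$ runs, and
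$$W/B\le O(1)\,(1+O(\varepsilon))^K.$$
The product of the charges differs from $\eta_0^{K_c}r^{K_w}$ by a bounded factor, which comes from the two ends of the instance. Taking $\varepsilon$ small proves the proposition. ∎

**Proof of Theorem 4.1.** The upper bound is Theorem 3.5. Proposition 4.3 with $\eta_0=r$ gives $\liminf R_K^{1/K}\ge r$ whenever $S\ge\ln r+A(r)+\zeta(r)$.

If $d=2$, then $\zeta=0$ and we take $r=\rho$. In general, take $r=\rho-\frac{\rho-1}{2d(\rho+d)}$. By (2) and $(n-1)/n^2<1/d$,
$$S-\ln r-A(r)\ge(\rho-r)\Big(\frac1\rho+\frac1d\Big)=\frac{\rho-1}{2d^2\rho}\ge\frac{r-1}{2d^2r}\ge\zeta(r).\qquad∎$$

**Proof of Theorem 4.2.** Take $r=cS$ for a constant $c$, and let $S\to\infty$.

Suppose $c>c_d(\eta)$. Since $c_d(\eta)>c_d$, eventually $A(r)>S$. We have $\omega S\to\sqrt n/c$ and $b\omega\to\sqrt n$. The robustness in (5) is therefore $cS+O(1)$, and the consistency tends to
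$$\sqrt n\,\cot\Big(\arctan\frac1{\sqrt n}-\frac{\sqrt n}c\Big)<\eta.$$

Conversely, suppose $c<c_d(\eta)$, and choose $\eta_0>\eta$ with $c<c_d(\eta_0)$. Then
$$\frac{I_r(s_0)}r\to\int_{n/\eta_0}^1\frac{\mathrm ds}{n+s^2}=\frac1{c_d(\eta_0)}.$$
So Proposition 4.3 applies for large $S$. With $\beta$ close to 1, it excludes every $\eta$-consistent algorithm whose robustness is below $r=cS$. ∎

## 5 Concluding remarks

A single reserve function gives the loss per run among $d$ assets to within $1/(2d)$, the optimal leading constant for the loss per switch, and the asymptotic consistency-robustness frontier.

The results have three limitations. For $d\ge3$, the small gap in Theorem 4.1 remains. The optimality of Theorems 3.6 and 3.7 is proved only for fixed $d$ as $\theta\to\infty$. Finally, as in [1], consistency refers to exactly correct predictions. It would be useful to treat approximate predictions, and predictions that also name the next winner.

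## References

[1] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. *NeurIPS*, 2021. arXiv:2109.01556.

[2] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Competitive analysis of financial games. *FOCS*, 327–333, 1992.

[3] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30:101–139, 2001.

[4] E. Dannoura and K. Sakurai. An improvement on El-Yaniv-Fiat-Karp-Turpin's money-making bi-directional trading strategy. *Information Processing Letters*, 66:27–33, 1998.

[5] S. P. Y. Fung. Optimal online two-way trading with bounded number of transactions. arXiv:1706.05320, 2017.

[6] S. P. Y. Fung. Online two-way trading: Randomization and advice. *Theoretical Computer Science*, 2021.

[7] Y. Singer. Switching portfolios. *International Journal of Neural Systems*, 8, 1997.

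[8] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[9] W. M. Koolen and S. de Rooij. Switching investments. *ALT*, 239–254, 2010.

[10] Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

[11] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39:745–763, 1992.

[12] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[13] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 3.2

Write $f,g$ for $f(a),g(a)$. Direct calculation gives

$$
bh'(a)=f+ng=d\cos\omega a,\qquad -\frac{b+d}{n}f'=g+h'(a). \tag{9}
$$

In the first chamber, $\partial_1a=1$ and $\partial_1\delta_k=0$ for $k\ge2$. For $j\ge2$ and all $k$, we have $\partial_j\delta_k=\mathbf 1_{k=j}-1/n$. Since $\sum_{k\ge2}\delta_k=0$,
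$$\bar h:=\frac1n\sum_{k\ge2}h(\delta_k)=-\frac1n\sum_{k\ge2}\chi(\delta_k).$$
Define
$$\sigma=E+\bar h=\frac1{n(b+d)}\sum_{k\ge2}(nH-r\chi)(\delta_k).$$

We first show that $\sigma\ge0$. For $\delta\le0$ we have $\chi=0$ and $H\ge0$. For $0\le\delta\le A$, put $\vartheta=\omega\delta$. Then
$$(nH-r\chi)'(\delta)=\frac db\Big[\frac{n\sin\vartheta}\omega-r(1-\cos\vartheta)\Big]\ge0,$$
because $1-\cos\vartheta\le\sin\vartheta\tan\vartheta\le(b\omega/n)\sin\vartheta$ and $rb\omega^2\le n^2$. So every term of $\sigma$ is nonnegative.

**Part (b).** Substituting (4) gives
$$V_i=f+(b+n)g-b\,h(\delta_i)-\sum_{k\ge2}H(\delta_k).$$
For $i\ge2$, equation (3) yields $\partial_1V_i=f=u_1+E\ge u_1$. For $j\ge2$ and $i\ne j$, equation (9) yields
$$\partial_jV_i=-\frac fn+\frac bnh'(\delta_i)-h(\delta_j)+\bar h=u_j+\sigma+\frac bn\big(h'(\delta_i)-h'(a)\big).$$
The last term is nonnegative by concavity, and it vanishes for $i=1$.

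**Part (a).** For $i\ge2$ we have $\partial_1u_i=g'>0$. Put $\Gamma=H+\chi$. For $j\ge2$ and $i\ne j$,
$$(b+d)\,\partial_ju_i=\frac{b+d}n\big(h'(\delta_i)-g'\big)-\Gamma'(\delta_j)+\frac1n\sum_{k\ge2}\Gamma'(\delta_k).$$
We bound the three terms in turn.

- Since $h'(\delta_i)\ge h'(a)=g'-f'$, the first is at least $g+h'(a)$, by (9).
- By convexity, the second is at least $-\Gamma'(a)=-(g-f)-d/b+h'(a)$.
- Since $\chi'\ge0$, the third is at least $\bar h\ge-E\ge-f$.

Their sum is at least $2h'(a)-d/b=(d/b)(2\cos\omega a-1)$. This is positive by (2).

**Part (c).** The smallest reserve is $u_1$, so
$$\sum_{k\ne i}u_k\le\sum_{k\ge2}u_k=ng-n\sigma\le ng.$$
Adding $u_1\le f$ to the bound on $\sum_{k\ge2}u_k$ and using (9) gives $\sum_ku_k\le d$.

**Part (d).** Translate and permute so that $x_1=s$ and $x_k\in[0,s]$ for all $k$. Follow the segment from $(s,0,\dots,0)$ to $x$. It stays in the first chamber with $a\le s$, and it begins with $u_1=f(s)\ge0$. If the segment is nontrivial, then by (a) the derivative of $u_1$ along it is positive wherever $u_1\ge0$. Hence $u_1(x)\ge f(s)$, with equality only if $x=(s,0,\dots,0)$. ∎

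### A.2 Proof of Lemma 3.4

**Part (a).** Among the common translates of a state, the cheapest feasible one has $\min_{i\in J}w_i=B$. Compactness of $D$ modulo translations therefore gives a minimizer $x$.

Let $w_j$ be a smallest weight at $x$, and suppose that $w_j<B/r$. Then $j\notin J$. Put
$$O=\{k\ne j:\ u_k(x)=0\}.$$
If $O$ is nonempty, the set of largest coordinates of $x$ is $O$ or $O\cup\{j\}$. We will find a feasible direction $\xi$ along which the cost strictly decreases. A dot denotes the derivative in direction $\xi$. Translation invariance gives $\sum_l\partial_lu_k=0$ for every $k$.

**Case I: some $i\in J$ is not in $O$.** The directions used here only lower coordinates, so they preserve the weight constraints.

If $O$ is empty, take $\xi=-\mathbf e_j$. Then $\dot u_j>0$ by Lemma 3.2(a), and all other reserves are positive. So the direction stays in $D$. The cost strictly decreases by Lemma 3.3(a).

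Otherwise, assume $1\in O$ and take
$$\xi=-\mathbf e_j-s\sum_{k\in O}\mathbf e_k,\qquad s=\frac{\partial_ju_1}{\sum_{l\notin O}\partial_lu_1}.$$
Both $i$ and $j$ lie outside $O$, so $0<s<1$. The coordinates in $O$ thus remain equal and largest. The choice of $s$ gives $\dot u_k=0=u_k$ for $k\in O$.

It follows that the derivative of the cost does not depend on the weights $w_k$ with $k\in O$. To compute it, replace these weights by $w_j$. Lemma 3.3(a) then applies to every coordinate being lowered, and shows that the derivative is negative.

Now increase $s$ slightly. The derivative of the cost stays negative, and $\dot u_1$ becomes positive. The direction is therefore feasible, which is a contradiction.

**Case II: $J\subseteq O$.** Assume $1\in J$, so that $u_1=0$. From $w_1>rw_j$ and $p_1\le re^Ap_j$, we get $x_1-x_j<A$. By Lemma 3.2(d), some $l$ has $x_1-x_l\ge A$. For this $l$,
$$x_l<x_j,\qquad w_l\ge w_1/r>w_j.$$

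We exchange asset $l$ for asset $j$, keeping the other holdings fixed to first order. Put $y_k=\dot u_k-u_k\xi_k$. The derivative of the cost is then $\sum_kw_ky_k$. The $d-1$ homogeneous linear equations
$$\xi_1=0,\qquad y_k=0\quad(k\ne j,l)$$
have a nonzero solution $\xi$. Let
$$\mu=\frac1n\sum_{k\ge2}\xi_k,\qquad m_k=h'(\delta_k)+u_k>0 .$$
Since $\dot u_1=0$ and $u_k-u_1=h(a)-h(\delta_k)$,

$$
y_k=\big(h'(\delta_k)-h'(a)\big)\mu-m_k\xi_k. \tag{10}
$$

Dividing by $m_k$ and summing over $k\ge2$ gives
$$\frac{y_j}{m_j}+\frac{y_l}{m_l}=-\nu\mu,\qquad\text{where }\nu=n-\sum_{k\ge2}\frac{h'(\delta_k)-h'(a)}{m_k}>0.$$
On the other hand, Lemma 3.2(b) gives
$$y_j+y_l=\dot V_1-\sum_ku_k\xi_k=n\sigma\mu.$$
With $M=n\sigma/\nu\ge0$, these two identities imply
$$(1+M/m_j)\,y_j+(1+M/m_l)\,y_l=0.$$

If $y_j=0$, then $y_l=\mu=0$, and (10) forces $\xi=0$. We may therefore scale $\xi$ so that $y_j=1$. Since $x_l<x_j$, we have $m_l\ge m_j$, and hence $y_l\le-1$. The derivative of the cost is at most $w_j-w_l<0$.

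It remains to check feasibility. By (10), $\xi_k=0$ for $k\in O$. If $x_j$ is also a largest coordinate, then $\xi_j=-1/m_j<0$. Add a small positive constant to $\xi_k$ for each $k\notin O$. The cost still decreases, the direction stays in the first chamber, and now $\dot u_1>0$. The coordinates in $J$ do not move. This is again a contradiction.

**Part (b).** Fix $i$, and put $J=\{i\}$ and $B=w_i$. Lower each price $p_k$ with $k\ne i$ to $p_i/(re^A)$. This does not increase the cost of $x$.

At the new prices, a minimizer $x^*$ from (a) has weight $B$ at $i$ and weights at least $B/r$ elsewhere. Thus $x^*_k\le x^*_i-A$ for all $k\ne i$. Since $a\le A$ on $D$, all of these are equalities. By (9) and (2), the minimum cost is
$$\frac{B}{r}\,ng(A)=\frac Br\,d\cos\omega A\ge\frac{dB}{\sqrt2\,r}.\qquad∎$$

### A.3 Proof of Theorem 3.7

Let $x_t=\ln p_t$, which has spread at most $S$. Put $R=rf(S)$. Lemma 3.2(c) and (d), together with (5), give at every $x_t$

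$$
u_j\ge f(S),\qquad V_j\le\gamma u_j,\qquad\frac1\eta\sum_{j\ne i}V_j\le R\le ru_i. \tag{11}
$$

**One step.** Suppose that $i$ wins step $t+1$. Let $q=(p_{t,i}/p_{t+1,i})\,p_{t+1}$, so that $q\le p_t$ and $q_i=p_{t,i}$. Obtain $\tilde q$ from $q$ by multiplying coordinate $i$ by $r$.

Apply Lemma 3.3(b) to the prices $\tilde q$ and the state $x_t$, with $s_0=0$. Asset $i$ has weight $r$. For $s\ge0$, the path equals $\min(x_t,\ln q+s\mathbf 1)$, which has spread at most $S$ and ends at $\ln q$. Therefore

$$
V_i(x_{t+1})=\tilde q\cdot Z(\ln q)\le\tilde q\cdot Z(x_t)\le V_i(x_t). \tag{12}
$$

**The algorithm.** Let $B_0=1/\sum_jV_j(x_0)$. By Lemma 3.2(c), $B_0\ge 1/(d(b+d))$. Let $B_t$ be $B_0\mathrm{OPT}_t$, divided by $\eta$ for each correctly predicted run before the current one, and by $\gamma$ for each other run before the current one.

At time 0, invest value $B_0V_j(x_0)$ in each asset $j$. When a run begins at step $t$, open one account for each $i\in J_t$, funded by the existing holding of asset $i$. For as long as $i\in J_t$, account $i$ invests as follows.

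- Before the predicted rates appear, it puts value $B_tru_i(x_t)$ in $i$ and $B_tu_j(x_t)$ in each $j\ne i$.
- When they appear, it reduces the amount in $i$ by $RB_t$ and adds $B_tV_j(x_t)/\eta$ to each $j\ne i$.
- Afterwards, it uses the first rule with the amount in $i$ reduced by $RB_t$.

Within a run, each ratio $p_{t,j}/p_{t,i}$ is nonincreasing, and each step changes some rate. So the predicted rates appear at most once. By (11), all amounts are nonnegative, and the reduction pays for the additions.

**Affordability within a run.** The first rule costs $B_tV_i(x_t)$. If $i$ wins the next step, these holdings become worth $B_{t+1}\,\tilde q\cdot Z(x_t)$. By (12), this is at least $B_{t+1}V_i(x_{t+1})$.

During the run, $B_t$ is proportional to $p_{t,i}$. The reduction $RB_t$ is thus a fixed number of units of asset $i$, and it cancels from both sides of the comparison. Hence an account remains solvent if it is opened with at least $B_tV_i(x_t)$.

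**Affordability between runs.** The accounts of the first run are adequately funded, by (12) and the investment at time 0.

Suppose a later run begins at step $t+1$, and pick any $i\in J_t$. Every $j\in J_{t+1}$ differs from $i$. By (11), account $i$ held value at least $B_tV_j(x_t)/\gamma$ in asset $j$. If the prediction for the run just ended was correct, it held at least $B_tV_j(x_t)/\eta$. In either case, after step $t+1$ this holding is worth at least
$$B_{t+1}V_j(x_t)\ge B_{t+1}V_j(x_{t+1}),$$
by (12). This funds the new account $j$.

**Return.** At time $N$, a surviving account is worth at least $B_N\sum_{j\ne i}u_j(x_N)\ge nf(S)B_N$. Since $\eta,\gamma\ge1$,
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\le\frac{d(b+d)}{nf(S)}\,\eta^{K_c}\gamma^{K_w}.\qquad∎$$
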